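# Optimal representation size for discretized MDPs under bisimulation metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many states are needed to represent a finely discretized control task to accuracy $\varepsilon$ in the bisimulation metric. The tasks have finitely many actions, given by smooth vector fields on a $D$-dimensional torus. We assume that the noise vanishes with the time step, that the Lie brackets of the fields have constant ranks, that discounting outweighs the divergence of trajectories, and that the metric separates states at a linear rate on some ball. For small $\varepsilon$ and every time step at most $\varepsilon^4$, the smallest model then has $\Theta(\varepsilon^{-\Delta})$ states, where
$$\Delta=D+n_1+\frac{n_2-n_1}{3}+\frac{n_3-n_2}{5}+\cdots$$
and $n_j$ is the rank of the brackets of length at most $j$. The upper bound comes from an iterative refinement algorithm. The lower bound holds for each such task, against every finite MDP with the same actions and discount. Under nondegenerate diffusive noise and the same separation assumption, a small constant accuracy already requires a constant fraction of the states of the grid.

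## Introduction

Bisimulation metrics measure how differently two states of a Markov Decision Process (MDP) behave, and they bound the loss in value caused by state aggregation (Ferns, Panangaden, and Precup 2004). Ruan et al. (2015) compute them over a sequence of refined partitions. In their main experiment, the number of blocks levels off as Puddle World is discretized more finely. They conclude that the cost of a representation is governed by the intrinsic complexity of the task, rather than by its number of states.

This raises two questions: is the conclusion true, and what is the intrinsic complexity? The experiment uses a bounded number of refinement steps, so it looks a bounded number of cells ahead. To keep the task fixed as the time step $h$ decreases, the horizon $1/(1-\gamma)$ must grow like $1/h$. The usual aggregation bounds multiply the diameter of a block by at least this horizon, so they give no bound on size that is independent of $h$.

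We answer both questions for smooth tasks, under the rank, discount and separation assumptions (R), (D) and (O) stated below. When the noise vanishes with $h$, the optimal size is $\Theta(\varepsilon^{-\Delta})$, uniformly over all sufficiently fine discretizations. Each dimension contributes $1$ to $\Delta$. It contributes a further $1/(2j-1)$ if it is first reached by a commutator of $j$ actions.

The best earlier bound independent of $h$ that we know of comes from Markov chain approximation on a uniform grid (Kushner and Dupuis 2001). Its error is of order the square root of the mesh (Crandall and Lions 1984; Delarue and Lagoutière 2011), which gives $\varepsilon^{-2D}$ states. Under our assumptions, this is optimal exactly when the actions span every direction. Otherwise our models are polynomially smaller. For a fixed number of actions, $\Delta=D+O(D/\log D)$.

The second contribution concerns nondegenerate diffusive noise. Here, under (O), no representation independent of the discretization exists: at a small constant accuracy, at most a constant factor of the grid can be saved. A qualitative precursor is the failure of Donsker's theorem in the strict adapted Wasserstein distance (Bartl et al. 2025).

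Other finite abstractions of control systems work at a chosen sampling time, on which their size depends (Pola, Girard, and Tabuada 2008; Zamani et al. 2014). Zhang and Gurvich (2020) aggregate by matching local moments. Bacci et al. (2018) study the computational complexity of finding a closest small Markov chain. Among lower bounds, Aldous and Shepp (1987) show that a $k$-state clock has relative variance at least $1/k$, which is the phenomenon behind our case $D=n_1=1$. Delimpaltadakis and Gleizer (2025) give rate-distortion bounds for set-valued abstractions of autonomous discrete-time systems.

## Markov Decision Processes

An MDP has a finite state set, a finite action set $A$, transition laws $P^a_x$, rewards $R_a(x)\in[0,1]$ and a discount $\gamma<1$. We multiply all returns by $1-\gamma$, so that they lie in $[0,1]$.

A **task** on $\mathbb T=\mathbb R^D/\mathbb Z^D$ consists of $C^\infty$ vector fields $b_a$, not all zero, Lipschitz rewards $R_a$, and a discount rate $\beta>0$. We identify objects on $\mathbb T$ with periodic objects on $\mathbb R^D$, and count periodic sets modulo $\mathbb Z^D$.

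A **discretization** is a family of MDPs $M_h$ with states $S_h\subset\mathbb T$, rewards $R_a$ and discount $\gamma=1-\beta h$. Action $a$ moves $x$ to a random state $x+\xi$, where
$$|E\xi-hb_a(x)|\le C_0h^2 .$$
We consider two kinds.

**First-order:** $|\xi|\le C_0h$, and every point of $\mathbb T$ is within $C_0h$ of $S_h$.

**Diffusive:** the same two conditions hold with $\sqrt h$ in place of $h$. In addition, some action satisfies $E\langle e,\xi\rangle^2\ge h/C_0$ at every state, for every unit vector $e$.

Let $E_j(x)$ be the span at $x$ of the Lie brackets of the $b_a$ of length at most $j$, where the fields themselves have length one. Put $n_j=\dim E_j(x)$, $n_0=0$, and
$$\Delta=D+\sum_{j\ge1}\frac{n_j-n_{j-1}}{2j-1}.$$

## Bisimulation metrics and reduced models

The normalized bisimulation metric is the fixed point of
$$d(x,y)=\max_a\Big[(1-\gamma)|R_a(x)-R_a(y)|+\gamma\min E\,d(x',y')\Big],$$
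where the minimum is over couplings $(x',y')$ of $P^a_x$ and $P^a_y$. It equals $1-\gamma$ times the metric $d^*$ of Ruan et al. It is a pseudometric bounded by $1$, and $|V^*(x)-V^*(y)|\le d(x,y)$ (Ferns, Panangaden, and Precup 2004). By induction, it also bounds the difference in expected return of any fixed action sequence.

A **model** of $M_h$ is any finite MDP $K$ with the same actions and discount. Its **error** is $\max_{x\in S_h}\min_{q\in K}d(x,q)$, with $d$ computed on the disjoint union. Its states need not be points or blocks of $S_h$.

Two facts follow from the fixed-point equation.

- **(M1)** For all $x,q,a$, some coupling has $E\,d(x',q')\le d(x,q)/\gamma$.
- **(M2)** Suppose that for all $x,q,a$, some coupling satisfies $(1-\gamma)|R_a(x)-R_a(q)|+\gamma EF(x',q')\le F(x,q)$. Then $d\le F$.

Our assumptions are the following.

- **(R)** Each $n_j$ is independent of $x$.
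- **(D)** For some $0\le\lambda<\beta$, we have $\langle b_a(x)-b_a(y),x-y\rangle\le\lambda|x-y|^2$ for all $a,x,y$.
- **(O)** There are a ball and a constant $C_1$, independent of $h$, such that $|x-y|\le C_1(d(x,y)+\sqrt h)$ for all states $x,y$ in the ball.

Some assumption like (O) is necessary for a lower bound, since constant rewards admit a one-state model. It is mild. For first-order discretizations with $C^1$ rewards, it holds if the gradients of the functions $R_a\circ e^{tb_a}$, for $a\in A$ and $t\ge0$, span $\mathbb R^D$ at one point. Here $e^{tb}$ is the flow of $b$. Indeed, $D$ of the returns $\beta\int_0^Te^{-\beta t}R_a(e^{tb_a}x)\,dt$ then form local coordinates, and their discrete counterparts differ from them by $O(\sqrt h)$.

Throughout, $C$ and the constants in $O(\cdot)$ may depend on the task, on $C_0$ and on the data in (O). They never depend on $h$, $\varepsilon$ or the model. We take $\varepsilon$ sufficiently small and set
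$$\eta=\varepsilon^2,\qquad r_j=\eta^{1/(2j-1)}.$$
Thus $r_1=\eta<r_2<\cdots$, and
$$r_j^{2j}=\eta r_j,\qquad r_j^{\,j}=\varepsilon^{1+1/(2j-1)}.\tag{1}$$

## Iterative refinement algorithm

In this section we assume (R). We will find a few points $u$, with weights $g(u)$, such that $\min_u(|x-u|^2+g(u))$ is small and changes slowly along every action. The next section turns these points into a model.

**Travel time.** Let $\tau(x,y)$ be the infimum of the durations of paths from $x$ to $y$ made of finitely many pieces of flows of the fields $\pm b_a$. It is infinite if no such path exists. Write $B(y,r)$ for the open $\tau$-ball. If $\tau(y,y')<r=O(1)$, composing the flows along a suitable path gives a map $T$ such that, for all $x$,
$$Ty=y',\qquad \tau(x,Tx)<r,\qquad Tx-Ty=x-y+O(r|x-y|).\tag{2}$$
The last estimate is Gronwall's inequality.

**Local coordinates.** Let $n=\max_jn_j$, and let $m$ be the first index with $n_m=n$. Near each point $c$, choose brackets $Y_1,\dots,Y_n$ of lengths $w_1\le\dots\le w_n$ such that the first $n_j$ form a basis of $E_j$. By compactness, finitely many uniformly independent choices suffice. Define
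$$\theta_c(t)=e^{\sum_it_iY_i}c,\qquad \|t\|=\max_i|t_i|^{1/w_i},\qquad Q_j=\sum_{w_i\le j}w_i .$$

We use the ball-box theorem and the fact that these are privileged coordinates (Nagel, Stein, and Wainger 1985; Jean 2014, Chapter 2; see Street 2011 for uniformity across leaves when $n<D$). In the form we need, there is $\delta>0$ such that the following hold on $\|t\|\le\delta$, uniformly in $c$.

- The map $\theta_c$ is a bi-Lipschitz embedding with bounded derivatives, and its image is tangent to $E_m$.
- **(G1)** $\tau(c,\theta_c(t))=O(\|t\|)$. Conversely, for small $r$, every point of $B(c,r)$ equals $\theta_c(t)$ with $\|t\|=O(r)$.
- **(G2)** In the coordinates $t$, the $i$th component of each $b_a$ is $O(\|t\|^{w_i-1})$.

**Flat functions.** Call a continuous periodic function $\psi$ *flat* if
$$0\le\psi=O(\eta),\qquad |\psi(x)-\psi(y)|=O(\eta\,\tau(x,y)).$$
Its *weight* $g$ and its *gap* $\Gamma$ are
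$$g(y)=\max_x\big(\psi(x)-|x-y|^2\big),\qquad \Gamma(x,y)=|x-y|^2+g(y)-\psi(x)\ \ge 0 .$$
The weight is the usual quadratic sup-convolution (Lasry and Lions 1986).

**Lemma 1.** *If $\psi$ is flat, so is $g$. If moreover $r\le1$, $\Gamma(x,y)=O(\eta r)$ and $\tau(y,y')=O(r)$, then $|x-y|=O(\varepsilon)$ and*
$$|\langle x-y,y'-y\rangle|+\Gamma(x,y')=O(\eta r+|y'-y|^2).$$

*Proof.* We have $0\le g\le\max\psi$, so a maximizer $x$ for $g(y)$ satisfies $|x-y|^2=O(\eta)$. If $\tau(y,y')<r\le1$, then (2) gives
$$g(y')\ge\psi(Tx)-|Tx-Ty|^2\ge g(y)-C\eta r .$$
Larger distances are covered by boundedness. Hence $g$ is flat.

For the second claim, $|x-y|^2\le\Gamma(x,y)+\psi(x)=O(\eta)$. Put $e=y'-y$. By (2), $Tx-x=e+O(\varepsilon r)$. Flatness of $g$ and $\psi$ now gives
$$0\le\Gamma(x,y')=-2\langle x-y,e\rangle+O(\eta r+|e|^2),$$
$$0\le\Gamma(Tx,y)=2\langle x-y,e\rangle+O(\eta r+|e|^2).$$
Together these prove the estimate. □

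The algorithm builds flat functions $\psi_j$, with weights $g_j$ and gaps $\Gamma_j$, and sets of centers $Z_j$, for $j=m,\dots,1$. At stage $j$, call the index $i$ *low* if $w_i<j$ and *high* otherwise. A vector is low if its high entries vanish. Put
$$|t|_j=\sum_i|t_i|\,r_j^{1-w_i}.$$
Then $\|t\|\le r_j+|t|_j$, and $\|t\|=O(r_j)$ implies $|t|_j=O(r_j)$. In the chart $\theta_c$, the *shadow* of a point $y$ is the set of low parts of the coordinates of points in $B(y,r_{j-1})$.

---

**Algorithm 1** Refinement by bracket length

Choose finitely many $(D-n)$-dimensional discs such that every point is at travel time less than $1$ from one of them. Let $Z$ be a Euclidean $\varepsilon$-net of the discs.

$\psi_m(x)\leftarrow\inf_y\big(|x-y|^2+\eta\,\tau(y,Z)\big)$

$Z_m\leftarrow$ an $r_m$-net, for $\tau$, of $\{y:\tau(y,Z)\le L\}$

**for** $j=m,\dots,2$ **do**

- $\psi_{j-1}(x)\leftarrow\min\big\{|x-\theta_c(t)|^2+g_j(c)+L\eta|t|_j:\ c\in Z_j,\ t\text{ low},\ \|t\|\le\delta\big\}$
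- For each $c\in Z_j$, add to $Z_{j-1}$ a maximal family of points $\theta_c(t)$, with $t$ low and $|t|_j\le L'r_j$, whose shadows are disjoint.

**end for**

---

All choices are periodic. At each stage, $L$ and $L'$ are sufficiently large constants, fixed in the proof.

**Theorem 1.** *Assume (R). Each $\psi_j$ is flat, and for every $x$ there are $y$ and $c\in Z_j$ with*
$$\Gamma_j(x,y)=O(\eta r_j),\qquad \tau(y,c)=O(r_j).\tag{3}$$
*Moreover, $|Z_1|=O(\varepsilon^{-\Delta})$.*

*Proof.* We begin with $j=m$. Take a small disc through $c$ orthogonal to $E_m(c)$; it is a point if $n=D$. The points $e^{\sum t_iY_i}p$, with $p$ in the disc and $t$ small, fill a neighborhood of $c$. By (G1) and compactness, the required discs exist, and $|Z|=O(\varepsilon^{n-D})$.

Given $x$, let $T$ carry a point $p$ of a disc to $x$ in time less than $1$. Choose $z\in Z$ within $\varepsilon$ of $p$. Taking $y=Tz$ and using (2) shows that $\psi_m(x)=O(\eta)$. A near-minimizer $y$ therefore has $|x-y|=O(\varepsilon)$ and $\tau(y,Z)\le L$, for a constant $L$.

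Applying one map $T$ of duration less than $r\le 1$ to both $x$ and $y$ increases the objective by $O(\eta r)$. Also, $\psi_m$ is continuous because $\psi_m-|x|^2$ is concave. Thus $\psi_m$ is flat. Since $g_m(y)\le\eta\,\tau(y,Z)$, near-minimizers have arbitrarily small gap, which gives (3).

By (G1), a small $\tau$-ball of radius $r$ has $n$-dimensional volume $\Theta(r^{Q_m})$. By packing, a ball of small fixed radius is covered by $O(r^{-Q_m})$ balls of radius $r$. The same holds for a ball of radius $L$, because $\tau$ is a length distance. Hence
$$|Z_m|=O(\varepsilon^{n-D}r_m^{-Q_m}).$$

Now assume the claims at stage $j\ge2$, and write $r=r_j$ and $r'=r_{j-1}$.

*Location of minimizers.* Let $y=\theta_c(t)$ be a candidate in the definition of $\psi_{j-1}(x)$. By (G1) and Lemma 1, $g_j(c)\ge g_j(y)-C\eta(r+|t|_j)$. With $L=C+1$, its objective is at least
$$\psi_j(x)+\Gamma_j(x,y)+\eta|t|_j-C\eta r .$$
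For a matching candidate, take $y_0$ and $c$ from (3). Then $y_0=\theta_c(t_0)$ with $\|t_0\|=O(r)$. Deleting the high entries of $t_0$ gives a point $y$ with $\tau(y_0,y)=O(r)$ and $|y-y_0|^2=O(r^{2j})=O(\eta r)$. By Lemma 1, $\Gamma_j(x,y)=O(\eta r)$, so its objective is $\psi_j(x)+O(\eta r)$.

It follows that $0\le\psi_{j-1}=O(\eta)$, and that every minimizer satisfies
$$|t|_j\le L'r,\qquad \Gamma_j(x,y)=O(\eta r)$$
for a constant $L'$.

*Flatness.* We claim that at a minimizer, for every $\sigma\in\mathbb R^n$,
$$|\langle x-y,D\theta_c(t)\sigma\rangle|=O(\eta|\sigma|_j).\tag{4}$$
It suffices to check the coordinate vectors $e_i$. For low $i$, this is first-order optimality, since $\|t\|<\delta$. For high $i$, apply Lemma 1 to
$$y'=\theta_c(t+r^{w_i}e_i)=y+r^{w_i}D\theta_c(t)e_i+O(r^{2w_i}).$$
Here $\tau(y,y')=O(r)$ by (G1), and $r^{2w_i}\le\eta r$. Dividing the resulting bound by $r^{w_i}$ proves (4).

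By (G2), the coordinate vector of $b_a(y)$ has $|\cdot|_j$-norm $O(1)$. So $|\langle x-y,b_a(y)\rangle|=O(\eta)$. Since $|x-y|^2=O(\eta)$, the same holds with $b_a(x)$. Keeping $(c,t)$ fixed as $x$ moves shows that the upper right derivative of $\psi_{j-1}$ along $\pm b_a$ is everywhere at most $C\eta$. As $\psi_{j-1}$ is continuous, it is flat.

*The new centers.* Let $y=\theta_c(t)$ be a minimizer for $x$. By maximality, its shadow meets the shadow of a center $c'$ selected for $c$. So there are $y_1\in B(y,r')$ and $y_2\in B(c',r')$ with the same low coordinates. Let $T$ carry $y_1$ to $y$ in time less than $r'$, and put $y'=Ty_2$. Then $\tau(y',c')<2r'$.

By (G2), a path of duration $r'$ in this region changes the coordinates by $O(r')$ in the norm $|\cdot|_j$. The points $y$ and $c'$ have no high part. Hence the coordinates of $y,y_1,y_2,c',y'$ are all within $O(r')$ of one another in this norm.

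The coordinates of $y_1$ and $y_2$ differ only in high entries, so $|y_1-y_2|=O(r'r^{j-1})$. By (2),
$$|y'-y|^2=O(r'^2r^{2j-2})=O(\eta r').$$
Taylor's formula and (4) then give $|\langle x-y,y'-y\rangle|=O(\eta r')$. Thus $|x-y'|^2=|x-y|^2+O(\eta r')$.

Write $c'=\theta_c(t')$. The definition of $\psi_{j-1}$ gives $g_{j-1}(c')\le g_j(c)+L\eta|t'|_j$. Since $g_{j-1}$ is flat,
$$g_{j-1}(y')\le g_j(c)+L\eta|t|_j+C\eta r'.$$
Adding the last two estimates yields $\Gamma_{j-1}(x,y')=O(\eta r')$. This is (3) at stage $j-1$.

*Counting.* The shadow of $y$ contains the low coordinates of $\theta_y(\sigma)$ for all low $\sigma$ with $\|\sigma\|\le r'/C$. This map of $\sigma$ is uniformly bi-Lipschitz near zero, because $E_{j-1}(y)$ is within $O(r)$ of $E_{j-1}(c)$. Each shadow therefore has volume at least $r'^{\,Q_{j-1}}/C$. The shadows selected for $c$ are disjoint and lie in a box of volume $O(r^{Q_{j-1}})$. Consequently
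$$|Z_{j-1}|=O\big(|Z_j|\,(r_j/r_{j-1})^{Q_{j-1}}\big).$$
Since $Q_j-Q_{j-1}=j(n_j-n_{j-1})$, multiplying these bounds and using (1) gives
$$|Z_1|=O\Big(\varepsilon^{n-D}\prod_{j=1}^m r_j^{-j(n_j-n_{j-1})}\Big)=O(\varepsilon^{-\Delta}).\qquad\square$$

## Value function approximation

We now give the centers rewards and transitions. The blocks are the cells of a power diagram (Aurenhammer 1987). The transition rates come from a linear program on each cell, rather than from averaging over it.

**Theorem 2.** *Assume (R) and (D). For small $\varepsilon$, there is a partition $\phi$ of $\mathbb T$ into $O(\varepsilon^{-\Delta})$ blocks with the following property. Every first-order discretization with $h\le\varepsilon^2/C$ has a model $K$ on these blocks such that*
$$|V^*_{M_h}(x)-V^*_K(\phi(x))|\le d(x,\phi(x))\le\varepsilon\qquad\text{for all }x\in S_h .$$

*Proof.* It suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$. Put $W(x,u)=|x-u|^2+g_1(u)$. Let $\phi(x)$ minimize $W(x,\cdot)$ over $Z_1$, and let $U$ be the range of $\phi$. Since $r_1=\eta$, (3) and Lemma 1 give $\Gamma_1(x,\phi(x))=O(\eta^2)$. In particular, $W(x,\phi(x))=O(\eta)$.

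Fix $u\in U$ and an action $a$. Consider the enlarged cell
$$P_u=\{x:\ W(x,u)\le W(x,u')+\eta^2\ \text{ for all }u'\in U\}.$$
On this set $\Gamma_1(x,u)=O(\eta^2)$. Lemma 1, with $r=\eta$, $y=u$ and $y'=e^{\eta b_a}u$, shows that $P_u$ is bounded and that
$$|\langle x-u,b_a(u)\rangle|=O(\eta)\qquad(x\in P_u).\tag{5}$$

Put $k(u')=|u'-u|^2+g_1(u')-g_1(u)$. The constraints defining $P_u$ read $2\langle x-u,u'-u\rangle\le k(u')+\eta^2$, and all but finitely many are redundant. Maximize $2\langle x-u,b_a(u)\rangle$ over $P_u$. By duality and (5), there are finitely many rates $\nu_{u'}\ge0$ with
$$\sum_{u'}\nu_{u'}(u'-u)=b_a(u),\qquad \sum_{u'}\nu_{u'}\big(k(u')+\eta^2\big)\le C\eta .\tag{6}$$
At a point $x$ with $\phi(x)=u$, the constraints hold without the term $\eta^2$. Therefore
$$\sum_{u'}\nu_{u'}k(u')\ge2\langle x-u,b_a(u)\rangle\ge-C\eta .$$
Subtracting this from (6) gives $\sum\nu_{u'}=O(1/\eta)$.

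Under action $a$, let the model receive $R_a(u)$, move to $u'$ with probability $h\nu_{u'}$, and otherwise stay at $u$. This is well defined when $h\le\eta/C$. Choosing the rates periodically gives an MDP on $U/\mathbb Z^D$.

Couple the two MDPs independently, working in $\mathbb R^D$. By (6) and (D),
$$\begin{aligned}EW(x',u')-W(x,u)&=2\langle x-u,E\xi-hb_a(u)\rangle+h\sum_{u'}\nu_{u'}k(u')+O(h^2)\\&\le(2\lambda h+Ch^2)|x-u|^2+Ch\eta .\end{aligned}$$
Fix $\lambda'\in(\lambda,\beta)$, and put $F=\sqrt{W+L\eta}$ for a large constant $L$. Since $g_1\ge0$, the estimate gives $EF(x',u')^2\le(1+2\lambda'h)F(x,u)^2$. By Jensen's inequality,
$$\gamma EF(x',u')\le\big(1-(\beta-\lambda')h\big)F(x,u).$$
Also $(1-\gamma)|R_a(x)-R_a(u)|=O(hF(x,u))$. A large constant multiple of $F$, minimized over lifts to $\mathbb R^D$, therefore satisfies (M2). Hence $d(x,\phi(x))=O(\varepsilon)$. □

Without (R), the same proof applies to $\psi_1=0$ and a cubic grid of mesh $\eta$. This recovers the bound $O(\varepsilon^{-2D})$.

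## Optimality of the representation

An arbitrary model has no geometry, so we first give its states coordinates. We use the two extremal Lipschitz extensions of McShane (1934). One can only drift too slowly and the other only too quickly, up to a small error, and the gap between them accounts for the discrepancy.

Translate the center of the ball in (O) to $0$. Write $\mathbb B_s$ for the Euclidean ball of radius $s$ about $0$, and assume that (O) holds on $\mathbb B_\ell$, with $\ell\le1/4$. Below, $x$ ranges over $S_h\cap\mathbb B_\ell$, and a prime denotes the value after one transition.

**Lemma 2.** *Assume (O) and $h\le\varepsilon^2$, for either kind of discretization. For every model $K$, there are $u:K\to\mathbb R^D$ and a function $\Lambda(x,q)$ such that, with $v=x-u(q)$,*
$$2|v|\le\Lambda\le C\big(d(x,q)+\varepsilon\big).$$
*If $|x|\le\ell/2$ and $\Lambda\le1/C$, then for each action some coupling satisfies*
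$$E(\Lambda'-\Lambda)+|E(v'-v)|\le Ch\Lambda .\tag{7}$$

*Proof.* With $y$ ranging over $S_h\cap\mathbb B_\ell$, define
$$u_i^+(q)=\min_y\big(y_i+2C_1d(y,q)\big),\qquad u_i^-(q)=\max_y\big(y_i-2C_1d(y,q)\big).$$
Put $\bar d=d(x,q)+\varepsilon$. By (O), $|x-y|\le C_1(\bar d+d(y,q))$, so
$$y_i+2C_1d(y,q)\ge x_i-C_1\bar d+C_1d(y,q).$$
Comparing with $y=x$ shows that $|u_i^+(q)-x_i|\le2C_1\bar d$. It also shows that a minimizer satisfies $d(y,q)\le3\bar d$ and $|x-y|\le4C_1\bar d$.

If $|x|\le\ell/2$ and $\bar d$ is small, all successors of this $y$ lie in $\mathbb B_\ell$. Let $\xi$ be the step from $x$. Applying (M1) to $(y,q)$ gives
$$Eu_i^+(q')\le E\big(y_i'+2C_1d(y',q')\big)\le u_i^+(q)+E\xi_i+Ch\bar d .$$
The argument for $u_i^-$ is symmetric. Thus both
$$\alpha_i^\pm=\pm\big(Eu_i^\pm(q')-u_i^\pm(q)-E\xi_i\big)$$
are at most $Ch\bar d$. These quantities do not depend on a coupling.

Set $u=(u^++u^-)/2$ and $\omega=\frac12\sum_i(u_i^+-u_i^-)$. Then
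$$E(\omega'-\omega)+|E(v'-v)|\le\sum_i\frac{\alpha_i^++\alpha_i^-+|\alpha_i^+-\alpha_i^-|}{2}=\sum_i\max(\alpha_i^+,\alpha_i^-)\le Ch\bar d .$$
We also have $|\omega|+2|v|\le C_2\bar d$ for a constant $C_2$. Take $\Lambda=\omega+(C_2+1)\bar d$, which is at least $2|v|+\bar d$. The coupling (M1) for $(x,q)$ gives (7). □

**Theorem 3.** *Consider a first-order discretization satisfying (O), and compute $\Delta$ from the ranks at the center of the ball. For small $\varepsilon$ and $h\le\varepsilon^4$, every model of error at most $\varepsilon$ has at least $\varepsilon^{-\Delta}/C$ states.*

*Proof.* We build a lower envelope of paraboloids from the model, and then bound the volume that each model state can serve.

*The envelope.* Let $\mu=C_3\varepsilon$, for a large constant $C_3$. For $z\in\mathbb B_{\ell/3}$ and $p=z-x$, define
$$G(z;x,q)=|z-u(q)|^2-|v|^2+\mu\Lambda=|p|^2+2\langle p,v\rangle+\mu\Lambda .$$
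Let $\psi(z)$ be its minimum over the pairs $(x,q)$ with $|p|\le\mu/2$. For these pairs,
$$|p|^2+\tfrac12\mu\Lambda\le G\le|p|^2+\tfrac32\mu\Lambda .$$
Some pair has $|p|\le C_0h$ and $\Lambda=O(\varepsilon)$. If $C_3$ is large enough, it follows that $0\le\psi\le\mu^2/16$. Every minimizer then satisfies
$$|p|\le\mu/4,\qquad \Lambda\le\mu/8,\qquad |z-u(q)|\le\mu/2 .\tag{8}$$
The same pair is admissible at $z+e\in\mathbb B_{\ell/3}$ whenever $|e|\le\mu/4$, so
$$\psi(z+e)\le\psi(z)+2\langle z-u(q),e\rangle+|e|^2.\tag{9}$$
In particular, $\psi$ is $O(\varepsilon)$-Lipschitz.

*Growth along an action.* Move a minimizing pair by the coupling in (7), and move $z$ by the same step $\xi$ as $x$. The vector $p$ is unchanged, so
$$E\psi(z+\xi)-\psi(z)\le2\langle p,E(v'-v)\rangle+\mu E(\Lambda'-\Lambda)\le Ch\eta .$$
Start at $z\in\mathbb B_{\ell/4}$ and repeat this $N=\lfloor t/h\rfloor$ times, choosing a new minimizer each time. Here $\eta\le t\le t_0$, and the constant $t_0$ is small enough that all iterates $z_k$ stay in $\mathbb B_{\ell/3}$.

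Each step has length $O(h)$ and conditional mean $hb_a(z_k)+O(h\varepsilon)$. Doob's and Gronwall's inequalities give
$$E|z_N-e^{tb_a}z|=O(\varepsilon t+\sqrt{ht})=O(\varepsilon t),$$
because $h\le\varepsilon^2t$. The Lipschitz bound on $\psi$ now yields
$$\psi(e^{tb_a}z)\le\psi(z)+C\eta t .\tag{10}$$

*A two-sided bound on average.* Actions need not be reversible, so (10) is only one-sided. Let $\chi\ge0$ be a fixed Lipschitz function equal to $1$ on $\mathbb B_{\ell/6}$ and supported in $\mathbb B_{\ell/5}$. A change of variables gives
$$\int\chi\,(\psi\circ e^{tb_a}-\psi)=\int\big((\chi\circ e^{-tb_a})\det De^{-tb_a}-\chi\big)\psi=O(\eta t).$$
By (10), the positive part of the first integrand has integral $O(\eta t)$. So its negative part does too. Telescoping and changing variables again, we obtain
$$\int_{\mathbb B_{\ell/8}}|\psi\circ\Phi-\psi|=O(\eta t)\tag{11}$$
for every composition $\Phi$ of a bounded number of maps $e^{\pm tb_a}$, provided $t\ge\eta$ is small.

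*Volume of a cell.* Choose brackets $Y_1,\dots,Y_n$ that are independent at $0$, with $n_j-n_{j-1}$ of them of length $j$. By shrinking $\ell$ at the outset, we may assume they are uniformly independent on $\mathbb B_\ell$.

For a bracket $Y_i$ of length $w$, the corresponding iterated commutator $\Phi_i$ of time-$t$ flows satisfies the standard expansion
$$\Phi_i^{\pm1}(z)=z\pm t^wY_i(z)+O(t^{w+1}).$$
Take $t=r_w$. By (11) and Markov's inequality, on at least half of $\mathbb B_{\ell/8}$ we have
$$|\psi(\Phi_i^{\pm1}z)-\psi(z)|=O(\eta t)=O(t^{2w}),$$
simultaneously for all $i$ and both signs.

Fix such a $z$, with minimizer $(x,q)$, and substitute $e=\Phi_i^{\pm1}z-z$ in (9). Since $\varepsilon=t^{w-1/2}$, we have $|e|\le\mu/4$, and the remainder contributes $O(\varepsilon t^{w+1})=O(t^{2w})$. The two signs give $|\langle z-u(q),Y_i(z)\rangle|=O(t^w)$. Replacing $Y_i(z)$ by $Y_i(u(q))$ costs $O(\eta)=O(t^w)$. Together with (8), this shows that
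$$|z-u(q)|=O(\varepsilon),\qquad |\langle z-u(q),Y_i(u(q))\rangle|=O(r_{w_i}^{w_i})\quad(1\le i\le n).$$
For fixed $q$, these conditions define a set of volume
$$O\Big(\varepsilon^{D-n}\prod_ir_{w_i}^{w_i}\Big)=O(\varepsilon^\Delta).$$
These sets cover half of a fixed ball, so there are at least $\varepsilon^{-\Delta}/C$ of them. □

**Corollary.** *For a first-order discretization satisfying (R), (D) and (O), with $\varepsilon$ small and $h\le\varepsilon^4$, the smallest model of error at most $\varepsilon$ has $\Theta(\varepsilon^{-\Delta})$ states.*

For $|A|\ge2$, right-nested brackets span $E_j$, so $n_j\le2|A|^j$. Splitting the sum defining $\Delta$ at $j=\lfloor\frac12\log_{|A|}D\rfloor$ gives $\Delta\le D+2\sqrt D+D/(2j+1)$. This is the estimate $D+O(D/\log D)$ stated in the introduction.

## Diffusive noise

Under diffusive noise, an accurate model must closely imitate individual random steps. We turn this into a count by a contact-set argument, in the spirit of the discrete Aleksandrov principle (Kuo and Trudinger 1990).

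**Theorem 4.** *For a diffusive discretization satisfying (O), there is $\varepsilon_0>0$ such that, for all $h\le\varepsilon_0^2$, every model of error at most $\varepsilon_0$ has at least $h^{-D/2}/C$ states. On a grid of mesh $\sqrt h$, this is a constant fraction of all states.*

*Proof.* Apply Lemma 2 with $\varepsilon=\varepsilon_0\le1$. Since $d\le1$, we have $\Lambda\le\bar\Lambda$ for a constant $\bar\Lambda$. Put $L=\bar\Lambda+2$, and let $\kappa\ge1$ be chosen below. The constants in this proof do not depend on $\kappa$. For $z\in\mathbb B_{\ell/4}$, minimize
$$G(z;x,q)=|z-x|^2+2\langle z,v\rangle+\kappa\big(L\Lambda-|v|^2\big)$$
over all pairs $(x,q)$.

Since $2|v|\le\Lambda\le\bar\Lambda$, we have $G\ge|z-x|^2+\kappa\Lambda$. The minimum is $O(\kappa\varepsilon_0)$, by the density of $S_h$ and the error bound. If $\varepsilon_0$ is small enough in terms of $\kappa$, every minimizer satisfies the hypotheses of (7), and also $\kappa\Lambda\le1$.

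Take one coupled step under the action with nondegenerate noise. Then
$$G'-G=|z-x'|^2-|z-x|^2+2\langle z-\kappa v,v'-v\rangle+\kappa L(\Lambda'-\Lambda)-\kappa|v'-v|^2 .$$
The first difference has expectation $O(h)$, and $2|z-\kappa v|\le\kappa L$. So (7) gives $E(G'-G)\le C_4h-\kappa E|v'-v|^2$. By minimality, $G'-G\ge0$ for every outcome. Hence
$$E|G'-G|\le C_4h,\qquad E|v'-v|^2\le C_4h/\kappa .\tag{12}$$

For a unit vector $e$, the noise assumption gives $E|\langle e,\xi\rangle|\ge\sqrt h/C_0^2$. Choose $\kappa=\max(1,4C_4C_0^4)$. Since $u(q')-u(q)=\xi-(v'-v)$, it follows that
$$E|\langle e,u(q')-u(q)\rangle|\ge\frac{\sqrt h}{2C_0^2}.\tag{13}$$

Suppose that $z_1$ and $z_2$ have minimizers with the same model state $q$. The difference
$$G(z_1;x,q)-G(z_2;x,q)=|z_1|^2-|z_2|^2-2\langle z_1-z_2,u(q)\rangle$$
does not depend on $x$. We may therefore use the same $x$ and the same coupling for both. Subtracting their increments and applying (12) gives
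$$E|\langle z_1-z_2,u(q')-u(q)\rangle|\le C_4h .$$
By (13), $|z_1-z_2|=O(\sqrt h)$. Each model state thus serves a set of volume $O(h^{D/2})$, and these sets cover $\mathbb B_{\ell/4}$. □

## Illustration

Consider the transitions of Puddle World on a periodic grid of mesh $h$. The chosen compass move succeeds with probability $0.85$. Otherwise the agent stays put or moves in a uniformly random direction. This is a first-order discretization of constant fields, so (R) holds, and (D) holds for every $\beta>0$.

For a diffusive variant, use mesh $\sqrt h$ and a simple random walk. Let the action raise the probability of its own direction by $\sqrt h/2$ and lower that of the opposite direction by the same amount.

Give both worlds the reward $\frac12+\frac14(\sin2\pi x_1+\sin2\pi x_2)$. By translation invariance, the return from always going east, minus that from always going west, is a multiple of $\cos2\pi x_1$. The coefficient has a nonzero limit as $h\to0$. The same holds for the second coordinate, so (O) holds. Coupling identical steps gives $d(x,y)=O(|x-y|)$.

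Both state spaces can therefore be covered by $O(\varepsilon^{-2})$ metric balls of radius $\varepsilon$. Yet the first world needs $\Theta(\varepsilon^{-4})$ model states on fine grids, and the second needs a constant fraction of its grid. The covering number of the metric does not determine the size of the representation.

The table lists further first-order examples, each under (D) and (O).

| Dynamics | $D$ | Ranks $n_j$ | Uniform-grid exponent $2D$ | Optimal exponent $\Delta$ |
|---|---|---|---|---|
| Compass moves | 2 | 2 | 4 | 4 |
| One nonvanishing field | $D$ | 1 | $2D$ | $D+1$ |
| Unicycle | 3 | 2, 3 | 6 | 16/3 |
| Unicycle with a trailer | 4 | 2, 3, 4 | 8 | 98/15 |

## Conclusion and future work

For first-order discretizations satisfying (R), (D) and (O), the optimal representation size levels off as the discretization is refined, as Ruan et al. suggested. Its growth with accuracy is set by the dimension and the commutators of the actions. Under nondegenerate diffusive noise and (O), it grows in proportion to the grid.

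The lower bounds concern bisimulation error. A single optimal value function may admit a much smaller approximation. The construction uses the vector fields of the task, and its constants may grow quickly with $D$. Finding a model of optimal order from transition data alone remains open, as does the optimal exponent when the ranks vary or when trajectories diverge faster than the discount rate.
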